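# Universal approximation power of conservative deep networks via a Stone–Weierstrass theorem for Lie brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the volume-preserving and Hamiltonian residual architectures that can approximate every flow obeying their conservation law. Viewed as a control system with complete vector fields, such an architecture is universal exactly when it can steer pairs of points and 2-jets. This follows from a Stone–Weierstrass theorem: a Lie algebra of Hamiltonian, or exact divergence-free, vector fields is dense among all such fields if and only if it interpolates values at two points and 2-jets at one point. The theorem holds on any connected manifold and assumes no compactness, completeness, analyticity or growth condition. Its proof builds bump functions out of Lie brackets by letting Wronskians act on tensor powers of the Lie algebra. As consequences, two generic Hamiltonians are universal on every connected symplectic manifold, and so are the kinetic energy and finitely many explicit potentials on a cotangent bundle.

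## 1. Introduction

Geometric control offers a finite-dimensional test, the Lie algebra rank condition, for deciding whether a deep residual network can fit a finite data set. Uniform approximation is an infinite-dimensional question, and passing from the first to the second requires another idea. Tabuada and Gharesifard [1] used monotonicity: an order-preserving flow that is accurate on a fine grid is accurate between the grid points. This argument depends on the form of the layers and of the target.

Many architectures are built around a conservation law instead. Their layers preserve volume, as in incompressible generative flows, or a symplectic form, as in networks that learn mechanical systems. Memorization and approximation are known to part ways here, since an area-preserving system can memorize every finite data set without approximating general maps [2]. The natural question is whether such a network approximates everything that its conservation law permits. We answer this question for arbitrary smooth layers.

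### 1.1. Related work

Controllability of finite ensembles is a generic property [3, 4]. Approximate controllability on the diffeomorphism group is deduced in [5] from the hypothesis that the Lie algebra of the system approximates all vector fields. That hypothesis has been verified for specially constructed families, for instance in [6].

The conservative results known to us also concern particular families. Symplectic maps are approximated by infinite families of shears in [7, 8, 9]. Mechanical systems on Euclidean spaces and tori are studied in [10], and volume-preserving systems on tori controlled by translations in [11]. The last two papers allow a drift, which we do not. We know of no earlier criterion for an arbitrary conservative family.

Our closest algebraic precedent is due to Razmyslov [12], who recovered the ring of functions of a smooth affine variety from its vector fields by a multilinear polynomial in Lie brackets. The use of alternation to cancel derivatives comes from that work; see also [13]. Deriving density from a module over a ring of functions is familiar in complex geometry [14]. Neither idea applies directly here, because multiplication by a nonconstant function does not preserve divergence-free fields. Our main observation is that multipliers nevertheless exist, up to nilpotent terms, on tensor powers of the Lie algebra.

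### 1.2. Contributions

Theorem 4.1 shows that two rank conditions force the closure of a conservative Lie algebra, on any compact domain, to contain fields with small support. Theorem 5.1 deduces that these conditions are necessary and sufficient for density. Theorem 5.2 gives the resulting equivalence between universal approximation and two finite-dimensional controllability properties. We apply it to generic pairs of layers, to mechanical systems, and to the networks of [1].

## 2. Control-theoretic view of conservative networks

### 2.1. From conservative layers to control systems

Throughout, $M$ is a connected smooth manifold of dimension $n$, without boundary, carrying one of two structures:

- **(V)** a volume form $\mu$, with $n\ge3$;
- **(H)** a symplectic form $\omega$, in which case $\mu=\omega^{n/2}$.

Area forms on surfaces belong to case (H). A chart is *adapted* if the structure takes its standard constant form in it.

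Let $\mathfrak X$ be the Lie algebra of smooth vector fields preserving the structure, with $[X,Y]=DY\,X-DX\,Y$. Its topology is uniform convergence of all derivatives on compact sets. A field $X$ is *exact* if $\iota_X\mu$ in case (V), or $\iota_X\omega$ in case (H), has a primitive. In case (H) these are the Hamiltonian fields $X_f$, defined by $\iota_{X_f}\omega=df$.

An *architecture* is a set $\mathcal F\subset\mathfrak X$. It defines the control system
$$\dot x=s(t)\,X_t(x),\qquad s(t)\in\{-1,1\},\quad X_t\in\mathcal F,\tag{2.1}$$
with piecewise constant inputs. Writing $X^t$ for the flow of $X$, the *network flows* are the compositions $X_1^{t_1}\circ\dots\circ X_r^{t_r}$ with $X_i\in\mathcal F$ and $t_i\in\mathbb R$, wherever they are defined. On $\mathbb R^n$, Euler's method approximates them on compact sets by residual networks.

### 2.2. Training and controllability

Suppose the fields in $\mathcal F$ are complete, so that the network flows form a group $G$. The system is *controllable on pairs* if $G$ is transitive on ordered pairs of distinct points.

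Let $\mathcal J$ be the manifold of 2-jets at $0$ of structure-preserving local diffeomorphisms from $\mathbb R^n$ to $M$. The system is *controllable on 2-jets* if $G$ is transitive on $\mathcal J$. In learning terms, the first property is memorization of two samples. The second is memorization of one sample together with two derivatives.

## 3. Problem formulation

An *exact flow* is the endpoint of a smooth isotopy that starts at the identity and has exact velocity fields. On $\mathbb R^n$ with its standard structure, every structure-preserving diffeomorphism $\phi$ is an exact flow. Indeed, $(\phi(tx)-\phi(0))/t+t\phi(0)$ joins it to its linear part, which lies in a connected matrix group.

**Problem 3.1 (Universal approximation).** Call $\mathcal F$ *universal* if every exact flow can be approximated by network flows in $C^k(E)$, for every $k$ and every compact $E\subset M$. Which architectures are universal?

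**Definition 3.2 (Rank conditions).** For a Lie algebra $L\subset\mathfrak X$, consider:

- **(R1)** for all $x\ne y$, the evaluation map $L\to T_xM\times T_yM$ is onto;
- **(R2)** for all $x$, every 2-jet at $x$ of a field in $\mathfrak X$ is the 2-jet of a field in $L$.

Let $\mathfrak g^j$ be the space of structure-preserving fields on $\mathbb R^n$ that are homogeneous polynomials of degree $j$, and let $\mathfrak g=\bigoplus_j\mathfrak g^j$. In an adapted chart, the Taylor terms of any $X\in\mathfrak X$ lie in $\mathfrak g$. We have $\mathfrak g^0=\mathbb R^n$ and $[\mathfrak g^i,\mathfrak g^j]\subset\mathfrak g^{i+j-1}$. Let $G_0$ be the special linear group in case (V) and the symplectic group in case (H), so that its Lie algebra is $\mathfrak g^1$. We use two standard facts.

- **(G1)** Each $\mathfrak g^j$ is an irreducible $G_0$-module, and $\mathfrak g^1v=\mathbb R^n$ for every $v\neq0$.
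- **(G2)** Elements of $\mathfrak g$ have polynomial primitives. Cutting these off realizes any jet by an exact field with small support. Integrating them shows that $\partial_v:\mathfrak g^{j+1}\to\mathfrak g^j$ is onto for $v\ne0$.

**Lemma 3.3 (Jets of all orders).** *If $L$ satisfies (R2), then it realizes every finite jet of a field in $\mathfrak X$, at every point.*

*Proof.* The lowest-order Taylor terms at $x$ of elements of $L$ span a graded subalgebra of $\mathfrak g$ containing $\mathfrak g^{\le2}$. The submodule $[\mathfrak g^2,\mathfrak g^j]\subset\mathfrak g^{j+1}$ is nonzero for $j\ge2$. To see this, use $x_1^2\partial_2$ and $x_2^j\partial_3$ in case (V), and the Hamiltonians $q_1^3$ and $p_1^{j+1}$ in case (H). By (G1) the subalgebra is all of $\mathfrak g$. A given jet can therefore be matched one degree at a time. ∎

## 4. Localization capabilities of Lie brackets

A conservative field cannot be localized by multiplying it by a bump function. One can instead apply a differential operator to the bump function, as in $h\mapsto X_h$. Our first result produces such an operator from brackets alone.

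**Theorem 4.1 (Localization under the rank conditions).** *Let $L\subset\mathfrak X$ be a Lie algebra satisfying (R1) and (R2). Let $K\subset M$ be a compact smooth domain and $p$ an interior point of $K$. There are a neighborhood $U\subset K$ of $p$ and a linear differential operator $\mathcal D$, from functions to vector fields on $U$, such that:*

1. *$(\mathcal D1)(p)\ne0$;*
2. *for every $h\in C_c^\infty(U)$, the field $\mathcal Dh$, extended by zero, is a limit in $C^\infty(K)$ of elements of $L$.*

We first introduce the operations used in the proof. Regard an element $u$ of the algebraic tensor power $\mathfrak X^{\otimes N}$, taken over $\mathbb R$, as a tensor field on $M^N$ with one variable for each factor. In an adapted chart, its Taylor series at $(x,\dots,x)$ has components in the spaces $\mathfrak g^{j_1}\otimes\dots\otimes\mathfrak g^{j_N}$. We call $j_1+\dots+j_N$ the *degree* of such a component. Bracketing two factors lowers the degree by one. The component of degree zero is the *value* $u(x)\in(T_xM)^{\otimes N}$.

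Fix a homogeneous basis $e=(e_1,\dots,e_m)$ of $\mathfrak g^{\le2}$, with degrees $d_1,\dots,d_m$, and put $d=\sum d_i$. For a tuple $X=(X_1,\dots,X_m)$, define the *Wronskian* $\mathsf W(X):\mathfrak X^{\otimes d}\to\mathfrak X^{\otimes m}$ by
$$\mathsf W(X)\Big(\bigotimes_{i=1}^m\bigotimes_{k=1}^{d_i}Z_{ik}\Big)=\sum_{\pi\in S_m}\operatorname{sgn}(\pi)\bigotimes_{i=1}^m\big(\operatorname{ad}Z_{i1}\cdots\operatorname{ad}Z_{id_i}\,X_{\pi(i)}\big).\tag{4.1}$$
For $Y=(Y_1,\dots,Y_n)$, put
$$\mathsf A(Y)=\sum_{\pi\in S_n}\operatorname{sgn}(\pi)\,Y_{\pi(1)}\otimes\dots\otimes Y_{\pi(n)}.$$
Let $\epsilon=\mathsf A(\partial_1,\dots,\partial_n)$. Restricting $\mathsf W(e)$ to constant fields gives a map $\gamma:(\mathbb R^n)^{\otimes d}\to(\mathbb R^n)^{\otimes m}$.

Lemma 7.1 in the Appendix provides integers $a,b\ge1$ with $ad=am+bn$, and a permutation $\rho$ of $ad$ tensor factors, such that
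$$C_0\tau=\gamma^{\otimes a}\rho\,(\tau\otimes\epsilon^{\otimes b}),\qquad\tau\in(\mathbb R^n)^{\otimes N},\quad N=am,\tag{4.2}$$
defines an operator with nonzero trace.

*Proof of Theorem 4.1.* **Step 1: operators that lose no derivatives.** The jets of order $3N$ of elements of $\mathfrak X^{\otimes N}$ at the points $(x,\dots,x)$ form a vector bundle $\mathcal E\to M$. In an adapted chart, its fiber is the sum of the components of degree at most $3N$. Let $\ell$ be its rank, and let $ju$ be the section defined by $u$.

Given tuples $X^1,\dots,X^a$ and $Y^1,\dots,Y^b$ of fields in $L$, set
$$Bu=\big(\mathsf W(X^1)\otimes\dots\otimes\mathsf W(X^a)\big)\,\rho\,\big(u\otimes\mathsf A(Y^1)\otimes\dots\otimes\mathsf A(Y^b)\big).\tag{4.3}$$
This operator preserves $L^{\otimes N}$.

The expression (4.1) is alternating in $X$ and contains $d$ brackets. Any $m$ linearly independent homogeneous elements of $\mathfrak g$ have total degree at least $d$, with equality only when they form a basis of $\mathfrak g^{\le2}$. Hence $\mathsf W(X)$ never lowers the degree. Its degree-preserving part at $x$ is $\Delta(X)(x)\,\mathsf W(e)$, where $\Delta(X)$ is the determinant of the 2-jets of $X_1,\dots,X_m$ in the basis $e$.

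Similarly, the value of $\mathsf A(Y)$ is $\delta(Y)\epsilon$, where $\delta(Y)=\det(Y_1,\dots,Y_n)$. Both determinants are independent of the adapted chart, because $G_0$ has no nontrivial characters.

It follows that $B$ induces a smooth *bundle endomorphism* of $\mathcal E$. In an adapted chart this endomorphism is block triangular with respect to the degree, with diagonal part
$$\theta(x)\,C,\qquad\theta=\prod_i\Delta(X^i)\prod_k\delta(Y^k).$$
The matrix $C$ is independent of the point, the chart and the chosen fields. Its block of degree zero is $C_0$.

Consider linear combinations of products of two operators (4.3). Each has diagonal part $\theta C^2$ for a smooth real function $\theta$, which we call its *weight*. Let $c_1,\dots,c_\ell$ be the eigenvalues of $C^2$. Triangularizing the blocks of $C$ gives the following property:

> **(T)** At each $x$ there is a basis of $\mathcal E_x\otimes\mathbb C$ in which all these operators are triangular, and one of weight $\theta$ has diagonal entries $c_i\theta(x)$.

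**Step 2: the weights separate points.** By (R2), at any given point all the determinants can be made equal to one. Taking sums of squares, we obtain an operator $B_0$ whose weight $\theta_0$ is positive on $K$.

Center an adapted chart at $p$. Make all the determinants equal to one at $p$, with $Y^1_i(p)=\partial_i$, and then vary only the field $Y_1^1$.

- If its 1-jet is $x\mapsto Ax$, then $\theta(p)=0$ and $d\theta(p)$ is the first row of $A$. This row is arbitrary as $A$ ranges over $\mathfrak g^1$.
- For $q\neq p$, condition (R1) allows $Y_1^1(p)=\partial_1$ and $Y_1^1(q)=0$. Then $\theta(p)=1$ and $\theta(q)=0$.

Composing with the unmodified operator gives weights with the same properties.

By compactness there are operators $B_1,\dots,B_r$, with weights $\theta_i$, such that the functions $\psi_i=\theta_i/\theta_0$ have two properties. First, $\psi'=(\psi_1,\dots,\psi_n)$ is a coordinate system on an open neighborhood $U_0\subset K$ of $p$. Second, $\psi''=(\psi_{n+1},\dots,\psi_r)$ omits the value $\psi''(p)$ on $K\setminus U_0$.

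**Step 3: functional calculus.** Let $\mathcal S$ be the closure of $j(L^{\otimes N})$ in $C^\infty(K,\mathcal E)$. The smooth bundle endomorphisms over $K$ that preserve $\mathcal S$ form a closed unital algebra $\mathcal B$ containing $B_0,\dots,B_r$.

The eigenvalues of $B_0$ lie in
$$\Lambda=\{0\}\cup\bigcup_ic_i\,[\min_K\theta_0,\max_K\theta_0].$$
This set consists of the isolated point $0$ and finitely many radial segments. Define $f(z)=0$ near $0$ and $f(z)=1/z$ near the rest of $\Lambda$. By Runge's theorem, $f$ is a uniform limit of polynomials on a neighborhood of $\Lambda$. Their coefficients can be taken real, by symmetry under conjugation. Cauchy's formula then shows that $R=f(B_0)$ belongs to $\mathcal B$. The element $P=B_0R$ satisfies $P^2=P$ and $RP=R$.

Put
$$A_i=PB_iR\in\mathcal B,\qquad S_i=A_i-\psi_iP.$$
Then $PS_i=S_iP=S_i$. By (T), the $S_i$ are simultaneously strictly triangular at every point, so any product of $\ell$ of them vanishes.

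For a polynomial $H$ in $r$ variables, evaluated with the factors in the order $A_1,\dots,A_r$, the binomial formula gives
$$H(A_1,\dots,A_r)P=\sum_{|\beta|<\ell}\frac{(\partial^\beta H)\circ\psi}{\beta!}\,S_1^{\beta_1}\cdots S_r^{\beta_r}P.\tag{4.4}$$
Polynomials are dense in $C^\infty(\mathbb R^r)$. Hence the right side of (4.4) belongs to $\mathcal B$ for every smooth $H$.

Choose a smooth function $\chi$ equal to one near $\psi''(p)$ and to zero near $\psi''(K\setminus U_0)$. Choose a neighborhood $U\subset U_0$ of $p$ such that $\chi=1$ near $\psi''(U)$. Given $h\in C_c^\infty(U)$, express it in the coordinates $\psi'$ and take $H(y',y'')=h(y')\chi(y'')$. We find that
$$T(h)=\sum_{\beta\in\mathbb N_0^n,\ |\beta|<\ell}\frac{\partial^\beta h}{\beta!}\,S_1^{\beta_1}\cdots S_n^{\beta_n}P,$$
extended by zero, belongs to $\mathcal B$. The same formula gives $T(1)=P$ on $U$.

Since $\operatorname{tr}C_0\ne0$, the matrix $C_0^2$ has a nonzero eigenvalue. Thus $P(p)$ induces a nonzero map on values. Choose $u\in L^{\otimes N}$ such that $Pju$ has a nonzero value $\tau$ at $p$. Then choose covectors $\xi_i$ with $(\xi_1\otimes\dots\otimes\xi_N)(\tau)\neq0$.

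**Step 4: from tensors back to vector fields.** Return to the adapted chart centered at $p$. Choose $v_i\ne0$ with $\frac12\xi_i(x)^2v_i\in\mathfrak g^2$. In case (V) take $v_i\in\ker\xi_i$, and in case (H) take $v_i=X_{\xi_i}$. Let $Y_i\in L$ have this 2-jet.

Let $Y_0\in L$ have a value $v_0\ne0$ at $p$. By (G1), there are $Y_i'\in L$ with $Y_i'(p)=0$ and $\xi_i(DY_i'(p)v_{i-1})=1$. For arbitrary fields $Z$ and $V$, direct differentiation gives
$$[Z,[Y_i,[Y_i',V]]](p)=\xi_i(Z(p))\;\xi_i\big(DY_i'(p)V(p)\big)\,v_i.$$
Define
$$F(Z_1\otimes\dots\otimes Z_N)=(\operatorname{ad}Z_N\operatorname{ad}Y_N\operatorname{ad}Y'_N)\cdots(\operatorname{ad}Z_1\operatorname{ad}Y_1\operatorname{ad}Y'_1)\,Y_0.$$
Its value at $p$ is $\prod_i\xi_i(Z_i(p))\,v_N$.

The expression $F$ contains $3N$ brackets, so $F=\tilde F\circ j$ for a smooth bundle map $\tilde F:\mathcal E\to TM$. Since $F(L^{\otimes N})\subset L$, every element of $\tilde F(\mathcal S)$ is a limit on $K$ of elements of $L$. The operator
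$$\mathcal Dh=\tilde F\big(T(h)\,ju\big)$$
therefore has property (2). Finally, $(\mathcal D1)(p)=(\xi_1\otimes\dots\otimes\xi_N)(\tau)\,v_N\neq0$. ∎

## 5. Approximation capabilities of conservative networks

### 5.1. Universal approximation results

The following is our main result.

**Theorem 5.1 (Stone–Weierstrass theorem for conservative vector fields).** *In cases (V) and (H), the closure of a Lie algebra $L\subset\mathfrak X$ contains all exact fields if and only if $L$ satisfies (R1) and (R2).*

In case (H) this can be stated for functions. Let $\mathcal A\subset C^\infty(M)$ be a vector space containing the constants and closed under the Poisson bracket, but not necessarily under products. Then $\mathcal A$ is dense exactly when its elements can have arbitrary differentials at any two points and an arbitrary 3-jet at any one point.

Both conditions are needed. On $\mathbb R^n$, periodic fields satisfy (R2) but not (R1). Affine fields satisfy (R1) and realize all 1-jets.

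**Theorem 5.2 (Universality is equivalent to controllability).** *Any architecture whose Lie algebra satisfies (R1) and (R2) is universal.*

*Suppose that the fields of an architecture $\mathcal F$ are complete, and let $L_G$ be the closed span of the fields $g_*X$ with $g\in G$ and $X\in\mathcal F$. Then the following are equivalent:*

1. *$\mathcal F$ is universal;*
2. *system (2.1) is controllable on pairs and on 2-jets;*
3. *$L_G$ satisfies (R1) and (R2).*

**Corollary 5.3 (Two generic layers suffice).** *For a residual set of pairs of primitives, in the Whitney $C^\infty$ topology, the two corresponding fields generate a Lie algebra that is dense in the exact fields. In particular, two generic Hamiltonians form a universal architecture.*

**Corollary 5.4 (Mechanical systems).** *Let $\mathcal Q$ be a connected Riemannian manifold, and fix any smooth embedding of $\mathcal Q$ in a Euclidean space. Consider the kinetic energy and the potentials that are polynomials of degree at most three in the ambient coordinates. Under the Poisson bracket, they generate a dense subspace of $C^\infty(T^*\mathcal Q)$.*

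The networks of [1] are the systems $\dot x=s\Sigma(Wx+b)$, where $\Sigma$ applies an activation function $\sigma$ to each coordinate. Write $\mathbf e_j$ for the coordinate vectors and $E_{jk}$ for the matrix units.

**Corollary 5.5 (Networks without self-connections).** *Let $n\ge3$. Let $\sigma$ be smooth and neither affine nor periodic, and let $\sigma(c)\ne\sigma(0)$. Allow $s=\pm1$ and only the weights $(W,b)=(0,0)$, $(0,c\mathbf e_j)$ and $(E_{jk},0)$ with $j\ne k$. Then the network approximates every diffeomorphism of $\mathbb R^n$ with Jacobian determinant one, with all derivatives, on compact sets.*

No monotonicity of the target is required. Applying the corollary in dimension $2n$ to $(x,y)\mapsto(x,y+f(x))$, with $f$ polynomial, also recovers uniform approximation of continuous maps by this finite set of weights.

### 5.2. Technical proofs

We prove Theorem 5.1 by duality. Theorem 4.1 will force a distribution annihilating $L$ to satisfy a differential equation near every point. The next lemma shows that this is enough. Put $\nu=2$ in case (V) and $\nu=1$ in case (H), and write $\mathcal L_Y$ for the Lie derivative.

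**Lemma 5.6 (Forms satisfying invariant equations).** *Let $L\subset\mathfrak X$ be a Lie algebra satisfying (R2). Let $\mathcal W$ be a vector space of closed $\nu$-forms with distribution coefficients, stable under $\mathcal L_Y$ for $Y\in L$. Let $\Gamma$ be the closure of the union of their supports. Let $\mathcal I$ be the space of linear differential operators, from $\nu$-forms to functions, that annihilate $\mathcal W$.*

*Suppose that for each $p\in\Gamma$ there are $Q\in\mathcal I$ and a closed smooth form $\Omega$ near $p$ with $(Q\Omega)(p)\neq0$. Then $\mathcal W=0$.*

*Proof.* Suppose $\Gamma\ne\emptyset$. The space $\mathcal I$ is stable under composition on the left with scalar differential operators, and on the right with $\mathcal L_Y$ for $Y\in L$. In particular it is stable under cutoffs, so we may work locally. It contains the components of the exterior derivative. It also contains every operator whose coefficients vanish to infinite order on $\Gamma$, because such functions annihilate distributions supported in $\Gamma$ [15, Theorem 2.3.3].

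**Claim 1.** *For $p\in\Gamma$, every linear functional of a finite jet of $\Omega$ at $p$ has the form $\Omega\mapsto(Q\Omega)(p)$ with $Q\in\mathcal I$.*

Let $\mathcal M$ be the space of formal $\nu$-forms at $p$ annihilated by the functionals $\Omega\mapsto(Q\Omega)(p)$, $Q\in\mathcal I$. By linear duality it suffices to show that $\mathcal M=0$. The space $\mathcal M$ consists of closed forms and contains the formal limits of its elements. By Lemma 3.3 it is a $\mathfrak g$-module. What follows is the classical irreducibility argument for such modules; compare [16].

Suppose $\mathcal M\neq0$. The lowest-order terms of its elements span a graded $\mathfrak g$-module. By differentiation, this module contains a nonzero constant form. It then contains every constant $\nu$-form, since $G_0$ acts irreducibly on them.

In case (H), the forms $\mathcal L_{X_f}dx_1=d(X_fx_1)$ exhaust the closed polynomial 1-forms. In case (V), take distinct indices $i,j,k$ and a polynomial $g$. Choose a polynomial $g'$ so that $Y=g\partial_j+g'\partial_k$ is divergence-free. Then
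$$\mathcal L_Y(dx_j\wedge dx_i)=d(g\,dx_i),$$
and these forms span the closed polynomial 2-forms. In both cases, successive approximation shows that $\mathcal M$ contains every closed formal form. This contradicts the hypothesis and proves Claim 1.

Let $\mathcal I_r\subset\mathcal I$ consist of the operators of order at most $r$, and let $\sigma_r$ denote the symbol of order $r$. The dimension of $\{\sigma_r(Q)(x):Q\in\mathcal I_r\}$ is bounded and lower semicontinuous in $x$. By Baire's theorem there is a point $p\in\Gamma$ near which each of these dimensions, restricted to $\Gamma$, is constant. The neighborhood may depend on $r$.

**Claim 2.** *If $r\ge1$, $Q\in\mathcal I_r$ and $\sigma_r(Q)(p)=0$, then some element of $\mathcal I_{r-1}$ defines the same functional at $p$ as $Q$.*

Choose $Q_1,\dots,Q_k\in\mathcal I_r$ whose symbols at $p$ form a basis of the symbols of $\mathcal I_r$ at $p$. Near $p$ they span a subbundle of the symbol bundle. Let $\pi$ be the projection onto the quotient bundle, which we trivialize. For every $Q'\in\mathcal I_r$, the components of $\pi\sigma_r(Q')$ vanish on $\Gamma$ near $p$. Let $\mathfrak a$ be the ideal of functions generated by all these components.

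For $Y\in L$, the operator $Y\circ Q'-Q'\circ\mathcal L_Y$ lies in $\mathcal I_r$ and has symbol $\mathcal L_Y\sigma_r(Q')$. Write $\sigma_r(Q')=\sum a_i\sigma_r(Q_i)+\eta$, with $\eta$ in a fixed complementary subbundle. Applying $\pi\mathcal L_Y$ to this identity shows that the components of $Y(\pi\eta)$ belong to $\mathfrak a$. Since $L$ contains a local frame, $\mathfrak a$ is stable under all derivatives. Its elements therefore vanish to infinite order on $\Gamma$.

Now apply this decomposition to $Q$. We have $a_i(p)=0$, and $\eta$ vanishes to infinite order on $\Gamma$. Subtract from $Q$ both $\sum a_iQ_i$ and the operator of pure order $r$ whose coefficients in a chart are $\eta$. After a cutoff, the result lies in $\mathcal I_{r-1}$ and has the same coefficients at $p$ as $Q$. This proves Claim 2.

By the two claims, every functional of the value $\Omega(p)$ is represented in $\mathcal I_0$. Hence a matrix of smooth functions, invertible near $p$, annihilates $\mathcal W$. This contradicts $p\in\Gamma$. ∎

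*Proof of Theorem 5.1.* The exact fields satisfy the rank conditions by (G2). A subspace and its closure have the same image under a continuous linear map of finite rank. This proves necessity.

For sufficiency, use $\mu$ to identify the dual of the space of smooth vector fields with the compactly supported distributional 1-forms. By the Hahn–Banach theorem, it suffices to show that any such form $w_0$ annihilating $L$ annihilates all exact fields. Choose a compact smooth domain $K$ whose interior contains $\operatorname{supp}w_0$.

Consider all annihilators $w$ of $L$ with support in $\operatorname{supp}w_0$. They form a space stable under $\mathcal L_Y$ for $Y\in L$. In case (V), put $\bar w=dw$. In case (H), define the distribution $w^\flat$ by $\langle w^\flat,f\rangle=\langle w,X_f\rangle$, and put $\bar w=dw^\flat$. The map $w\mapsto\bar w$ commutes with $\mathcal L_Y$. We check the last hypothesis of Lemma 5.6 for the space $\mathcal W$ of the forms $\bar w$.

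Given $p\in\Gamma$, take $\mathcal D$ from Theorem 4.1. Let $v=\mathcal Dh$ with $h\in C_c^\infty(U)$. This field lies in $\mathfrak X$, and each $w$ annihilates its iterated brackets with elements of $L$. For $Y,Y'\in L$, integration by parts gives
$$0=\langle w,[Y,v]\rangle=-\langle\iota_Y\bar w,v\rangle\qquad\text{in case (V)},$$
$$0=\langle w,[Y',[Y,v]]\rangle=\langle\bar w(Y')\,\iota_Y\omega,v\rangle\qquad\text{in case (H)}.$$
The second identity uses $[Y,v]=X_{\omega(v,Y)}$ and $[Y',X_f]=X_{Y'f}$. Let $\mathcal D^*$ be the formal adjoint of $\mathcal D$. Since $h$ is arbitrary, the operator
$$Q\Omega=\mathcal D^*(\iota_Y\Omega)\quad\text{in case (V)},\qquad Q\Omega=\mathcal D^*(\Omega(Y')\,\iota_Y\omega)\quad\text{in case (H)}$$
annihilates $\mathcal W$ on $U$.

Since $(\mathcal D1)(p)\ne0$, the coefficients of $\mathcal D^*$ do not all vanish to infinite order at $p$. So, in an adapted chart, there are a polynomial $g$ and an index $i$ such that $\mathcal D^*(g\,dx_i)$ has a nonzero derivative of some order $\beta$ at $p$. Choose $j\ne i$ and a polynomial $\tilde g$ with $\partial_j\tilde g=g$.

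- In case (V), take $\Omega=d(\tilde g\,dx_i)$ and $Y=\partial_j$.
- In case (H), take $\Omega=d\tilde g$, $Y'=\partial_j$ and $Y=X_{x_i}$.

With these choices $Q\Omega=\mathcal D^*(g\,dx_i)$. By Lemma 3.3 we may replace $Y$ and $Y'$ by elements of $L$ without changing $(\partial^\beta Q\Omega)(p)\neq0$. Lemma 5.6 therefore applies, and $\bar w_0=0$.

In case (V), a closed compactly supported 1-form annihilates exact fields by Stokes' formula. In case (H), $w_0^\flat$ is a compactly supported constant with $\langle w_0^\flat,1\rangle=0$, so it vanishes. ∎

*Proof of Theorem 5.2.* Call a field *realizable* if each of its flow maps can be approximated by network flows, in every $C^k$, on compact subsets of its domain. We use the classical product formulas
$$(X^{t/r}Y^{t/r})^r\to(X+Y)^t,\qquad(Y^{-\varepsilon}X^{-\varepsilon}Y^\varepsilon X^\varepsilon)^r\to[X,Y]^t,\quad\varepsilon=\sqrt{t/r}.$$
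They hold on compact sets on which the limiting flow exists [17, Theorem 2.1.26], and for derivatives by prolongation to jets. Together with continuous dependence, they show that the realizable fields form a closed Lie algebra containing $\mathcal F$.

By Theorem 5.1, the rank conditions make every exact field realizable. Freezing a time-dependent field on short time intervals then approximates every exact flow. This proves the first assertion.

Suppose now that the fields are complete. The flow of $g_*X$ lies in $G$, so $L_G$ consists of realizable fields. Differentiating its invariance under these flows shows that $L_G$ is a Lie algebra. Thus (3) implies (1).

Sussmann's orbit theorem [18] states that the orbits of a group generated by flows are immersed submanifolds, with tangent spaces spanned by the fields $g_*X$. Apply it to the connected manifold of pairs and to the connected manifold $\mathcal J$. The tangent space of $\mathcal J$ at a point over $x$ is the space of 2-jets at $x$ of fields in $\mathfrak X$. Hence (2) and (3) are equivalent.

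Finally, assume (1). The closed space $L_G$ is then invariant under pullback by every exact flow. Hence $[Y,L_G]\subset L_G$ for every compactly supported exact $Y$. Given $x$, some $X\in\mathcal F$ has $X(x)\ne0$, since exact flows move $x$. Solving degree by degree with (G2), we can give $[Y,X]$ any prescribed 2-jet at $x$, with $Y$ supported arbitrarily close to $x$. This proves (3). ∎

*Proof of Corollary 5.3.* We adapt the transversality argument of [3]. A generic pair of exact fields $X,Y$ has no common zero. At any two given points, one of the fields $X_c=X+cY$, $c\in\{0,1,2\}$, is then nonzero at both.

Fix the jets of $X_c$, and let $v$ be its value at one of the points. The term of degree $i\le2$ in $(\operatorname{ad}X_c)^{3j}Y$ equals $\partial_v^{3j}$ applied to the term of degree $3j+i$ of $Y$, plus contributions from lower terms of $Y$. The integers $3j+i$ are distinct. By (G2), the 2-jets at the two points of
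$$(\operatorname{ad}X_c)^{3j}Y,\qquad1\le j\le2m+2n,$$
depend linearly and surjectively on the jets of $Y$.

These vectors fail to span $\mathfrak g^{\le2}\times\mathfrak g^{\le2}$ only on a semialgebraic set of codimension $2n+1$. Pairs of points form a manifold of dimension $2n$. By the multijet transversality theorem [19], a residual set of pairs of primitives avoids these sets. Both rank conditions follow. ∎

*Proof of Corollary 5.4.* Let $\mathcal A$ be the generated Lie algebra. It is spanned by functions that are homogeneous polynomials on the fibers. Fix $q_0\in\mathcal Q$, with coordinates $q$ centered and orthonormal at $q_0$, and let $p$ denote the momenta.

The lowest-order Taylor terms in $q$ of these functions span a Lie algebra of polynomials in $(q,p)$. It contains $|p|^2$ and all polynomials in $q$ of degree at most three. Brackets of $|p|^2$ with linear and quadratic potentials generate all polynomials of degree at most two. By (G1) we then obtain all cubics, and by the proof of Lemma 3.3 all polynomials.

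Successive correction in powers of $q$ shows that $\mathcal A$ matches any polynomial in $(q,p)$ to any order along the fiber over $q_0$. This gives (R2), and also (R1) for two points in one fiber.

Let $x$ and $y$ lie over distinct points $q_0$ and $q_1$. Choose an ambient affine function $u$ with $u(q_1)=0$, $u(q_0)\ne0$ and $du|_{T_{q_0}\mathcal Q}\ne0$. The field $X_{u^3}$ is nonzero at $x$ and has zero 1-jet at $y$. Its brackets with the fields of $\mathcal A$ vanish at $y$, and take arbitrary values at $x$ by (R2) and (G1). Exchanging the two points gives (R1). ∎

*Proof of Corollary 5.5.* The allowed fields are complete and divergence-free. The constant ones span $\mathbb R^n$, so $G$ contains all translations. Therefore $L_G$ contains $\varphi(x_k)\partial_j$ for all $j\ne k$ and all $\varphi$ in the span $\Phi$ of the constants and the translates of $\sigma$.

Since $\sigma$ is not affine, $\sigma'\sigma''\neq0$ somewhere. So $\Phi$ contains a function $\varphi(t)=t+\lambda t^2+\cdots$ with $\lambda\ne0$. The linear parts $x_k\partial_j$ generate $\mathfrak g^1$, and
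$$[\varphi(x_1)\partial_2,\varphi(x_2)\partial_3]-\varphi(x_1)\partial_3=2\lambda x_1x_2\partial_3+O(|x|^3).$$
By (G1) and translation invariance, (R2) holds.

Let $x_k\neq y_k$. Since $\sigma$ is not periodic, some $\varphi_1\in\Phi$ equals one at $x_k$ and zero at $y_k$. Thus $(\partial_j,0)$ and $(0,\partial_j)$ are values of $L_G$ at $(x,y)$ for every $j\ne k$. Fix such a $j$, and choose $\varphi_2\in\Phi$ with $\varphi_2'(x_j)\ne0$. The $k$th component of $[\varphi_1(x_k)\partial_j,\varphi_2(x_j)\partial_k]$ is nonzero at $x$ and zero at $y$. Together with the constant field $\partial_k$, this gives (R1). Theorem 5.2 now applies. ∎

## 6. Outlook

For conservative architectures with complete smooth fields, universal approximation is equivalent to controllability of two finite-dimensional systems. The link between the two properties is supplied by Lie brackets alone, so it does not depend on how the layers are built.

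Several questions remain open. Our argument uses both signs of the input $s$ and does not cover systems with drift. It gives no bound on depth, because its last step uses duality. It also leaves out contact vector fields, whose linear isotropy is reducible, so that Lemma 7.1 would have to be modified.

## 7. Appendix

We prove the algebraic fact used in (4.2), in the notation of Section 4. It rests on two classical results about $SL_n(\mathbb C)$.

- **Kempf–Ness** [20]. Let $v\neq0$ belong to a rational representation with an $SU(n)$-invariant Hermitian norm. If $g\mapsto\|gv\|^2$ is critical at the identity, then the orbit of $v$ is closed. Consequently, some homogeneous invariant polynomial of positive degree is nonzero at $v$.
- **First fundamental theorem** [21]. Invariant multilinear forms in vectors and covectors are spanned by products of pairings, determinants of $n$ vectors, and determinants of $n$ covectors.

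**Lemma 7.1 (A Wronskian operator with nonzero trace).** *There are $a,b\ge1$ with $ad=am+bn$, and a permutation $\rho$, such that the operator $C_0$ in (4.2) has nonzero trace.*

*Proof.* We first show that $\gamma\ne0$. Choose a basis of the dual of $\mathfrak g^{\le2}$ consisting of functionals
$$\lambda_i(X)=\zeta_i(\partial^{\alpha_i}X(0)),\qquad|\alpha_i|=d_i,$$
where the $\zeta_i$ are covectors. In (4.1), let $Z_{i1},\dots,Z_{id_i}$ be the coordinate fields listed by $\alpha_i$. Pairing the result with $\zeta_1\otimes\dots\otimes\zeta_m$ gives $\det(\lambda_i(e_j))\ne0$.

The group $G_0$ acts by automorphisms of $\mathfrak g$ and fixes $e_1\wedge\dots\wedge e_m$. Hence $\gamma$, viewed as a tensor, is fixed by $G_0$ and by its complexification $G_0^{\mathbb C}$.

The differential at the identity of $g\mapsto\|g\gamma\|^2$ is represented by a traceless Hermitian matrix. This matrix commutes with $G_0^{\mathbb C}\cap SU(n)$, which is either $SU(n)$ or the compact symplectic group. Both act irreducibly on $\mathbb C^n$, so the matrix is zero by Schur's lemma. By the Kempf–Ness theorem and polarization, some $SL_n(\mathbb C)$-invariant linear form is nonzero on $\gamma^{\otimes a}$, for some $a\ge1$.

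The tensor $\gamma^{\otimes a}$ has $ad$ covector slots, its inputs, and $am$ vector slots, its outputs. There are more inputs than outputs, because
$$d-m=\dim\mathfrak g^2-n>0.$$
A determinant of vectors times a determinant of covectors is a polynomial in pairings. By the first fundamental theorem, we may therefore take the invariant form to pair each output with an input, and to fill the remaining inputs with $b=a(d-m)/n$ copies of $\epsilon$. Let $\rho$ record this assignment of slots. The value of the form on $\gamma^{\otimes a}$ is then $\operatorname{tr}C_0$. ∎

## References

1. P. Tabuada and B. Gharesifard. Universal approximation power of deep residual neural networks via nonlinear control theory. arXiv:2007.06007.
2. J. Cheng, Q. Li, T. Lin, and Z. Shen. Interpolation, approximation and controllability of deep neural networks. arXiv:2309.06015.
3. A. Agrachev and A. Sarychev. Control in the spaces of ensembles of points. arXiv:1907.00905.
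4. C. Cuchiero, M. Larsson, and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. arXiv:1908.07838.
5. A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. arXiv:2008.12702.
6. Y. Jiang and X. Chen. Algebraic vector fields on compact homogeneous spaces are 2-generated. arXiv:2611.22265.
7. D. Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. *Nonlinearity* 16, 2003.
8. P. Jin, Z. Zhang, A. Zhu, Y. Tang, and G. E. Karniadakis. SympNets: intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. *Neural Networks* 132, 2020.
9. P. Berger and D. Turaev. Generators of groups of Hamiltonian maps. arXiv preprint, 2022.
10. B. Kazandjian, E. Pozzoli, and M. Sigalotti. Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv:2509.24960.
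11. A. Agrachev and B. Kazandjian. Approximate controllability on the group of volume-preserving diffeomorphisms. arXiv:2601.16939.
12. Yu. P. Razmyslov. Simple Lie algebras in varieties generated by Lie algebras of Cartan type. *Math. USSR-Izv.* 31:541–573, 1988.
13. A. S. Dzhumadil'daev. $N$-commutators. *Comment. Math. Helv.* 79:516–553, 2004.
14. S. Kaliman and F. Kutzschebauch. Criteria for the density property of complex manifolds. *Invent. Math.* 172, 2008.
15. L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.
16. A. N. Rudakov. Irreducible representations of infinite-dimensional Lie algebras of types S and H. *Math. USSR-Izv.* 9, 1975.
17. R. Abraham and J. E. Marsden. *Foundations of Mechanics.* Second edition, Benjamin/Cummings, 1978.
18. H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180, 1973.
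19. M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities.* Springer, 1973.
20. G. Kempf and L. Ness. The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Mathematics 732. Springer, 1979.
21. H. Weyl. *The Classical Groups.* Princeton University Press, 1939.
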